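\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\LL}{LL}

\begin{document}

\title{Queues with pre-scheduled random arrivals:\\ a free energy formula for arbitrary delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
\noindent
Customer $i\in\Z$ reaches a single server at time $i+\xi_i$, where the delays $\xi_i$ are i.i.d.\ with an arbitrary law. The service times are i.i.d., last at most one slot, and have mean $\varrho\in[1/2,1)$. From the delay law and the load we define a number $F$, the free energy of a Fermi gas whose temperature depends on the level. We prove that the mean stationary workload is comparable to $F$, with universal constants, up to an additive term of order $\log\log\frac1{1-\varrho}$ which cannot be removed. Along any sequence of delay laws and loads for which this term is $o(F)$, we identify all subsequential limits of the workload divided by $F$. Each is a constant, given by the free energy, plus the supremum of a Gaussian process with drift. As applications we describe the crossover from Poisson behavior for widely spread delays, and we find the heavy traffic limit for delays with Cauchy tails.
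\end{abstract}

\bigskip
\noindent{\bf Keywords:} Scheduled arrivals, late arrivals problem, heavy traffic, random energy model.

\section{Introduction}

Our goal is to find the size of the queue formed by customers who are booked at regular intervals and turn up with independent random delays. This is the situation of aircraft approaching a busy runway. There the spare capacity $\eps=1-\varrho$ is small and the delays span many landing slots. Neither parameter can be treated as fixed while the other tends to its limit, so a useful answer must be uniform in both the load and the delay law.

The model goes back to Winsten \cite{Win}, and Kendall \cite{Ken} singled out the ``problem of late arrivals'' for its difficulty. If the service times have a fixed positive variance, their randomness dominates in heavy traffic and a fixed delay law disappears from the limit \cite{King1,ACGX}. The hard case is that of nearly deterministic service. Guadagni, Ndreca and Scoppola \cite{GNS} studied it under the name of \emph{pre-scheduled random arrivals} (PSRA). They solved the case $\varrho=1$ with bounded delays, and observed that the customers who have already arrived behave like Fermi particles. For $\varrho<1$ they proposed an approximation, supported by simulations. The same authors and Lancia \cite{LGNS} treated exponential delays, proved that the queue has super-exponential tails, and described the general model as an open problem.

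The closest earlier results concern a fixed delay law with a power tail. When the tail index is less than one, Araman and Glynn \cite{AG12} obtained a heavy traffic limit driven by fractional Brownian motion. When it is greater than one, Araman, Chen, Glynn and Xia \cite{ACGX} found a workload of order $\log(1/\eps)/\log\log(1/\eps)$. At index one the rescaled arrival process has a finite-dimensional Gaussian limit but is not tight; see \cite{AG23}, which also gives a Brownian limit for super-heavy tails. Stability at $\varrho=1$ for delays of finite mean is characterized in \cite{AG22}. On a finite horizon there are diffusion limits for wide uniform delays \cite{HJW} and large deviations for many superposed sources \cite{DM}. We know of no earlier result giving even the order of the stationary queue for a general delay law.

We give one formula for all delay laws, with no assumption on moments, tails or smoothness. The formula \eqref{F} defines a number $F$ from the tails of the delay by a convex minimization and a choice of horizon. For service times of at most one slot and $\varrho\ge1/2$, the mean workload is comparable to $F$ with universal constants, apart from an additive term of order $\log\log(1/\eps)$ (Theorem \ref{main}). For general service times of finite variance, one adds that variance divided by $\eps$ (Corollary \ref{service}).

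For service times of at most one slot we also obtain exact asymptotics, whenever $F\gg\log\log(1/\eps)$. The delay law may vary with the load in any way. Every limit of the workload divided by $F$ is then an explicit constant plus the supremum of an explicit Gaussian process with drift (Theorem \ref{limit}). The limits in \cite{ACGX} and \cite{AG12} each exhibit one of these two terms.

The reason for the formula is that the queue records the largest excess of late over early customers seen in the recent past. The contribution of customers whose appointments are about $n$ slots away changes on the time scale $n$. This hierarchy of scales is that of Derrida's generalized random energy model \cite{Der}, and the entropy constraints in \eqref{primal} are modeled on its solution \cite{CCP}. Our lower bound follows the multiscale second moment method, as presented by Kistler \cite{Kis}. Two further difficulties arise here. The same customer belongs to different scales at different times, and the estimates must hold uniformly from Gaussian fluctuations to saturated Fermi levels. The representation by late and early customers appears in \cite{GNS,ACGX}.

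Section 2 defines the model and the free energy. Section 3 contains the main estimate, on a finite horizon. Section 4 deduces the results on the stationary queue, and section 5 evaluates them in several regimes. Section 6 lists what remains open.

\section{Description of the model: the free energy}

Customer $i\in\Z$ arrives at time $i+\xi_i$ and needs service time $S_i$. The two sequences are i.i.d.\ and independent of each other. Except in Corollary \ref{service} we assume
\[
0\le S_i\le 1,\qquad \E S_i=\varrho=1-\eps,\qquad 0<\eps\le 1/2 .
\]
In particular $\Var S_i\le\eps$. We study
\begin{equation}\label{W}
W=\sup_{k=0,1,2,\dots}\Big(\sum_{i:\ i+\xi_i\in(-k,0]}S_i-k\Big).
\end{equation}
The stationary workload at an integer time lies between $W$ and $W+1$. The choice $S_i\equiv\varrho$ gives deterministic service. Bernoulli variables $S_i$ give the slotted queue with random deletions of \cite{GNS,LGNS}, whose length $n$ satisfies $(n-1)^+=W$.

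Only $\lceil\xi_i\rceil$ enters \eqref{W}, and adding one integer to all the delays does not change the law of $W$. We therefore replace $\xi_i$ by $\zeta_i$, defined as $\lceil\xi_i\rceil$ minus an integer median of $\lceil\xi_i\rceil$. Let $\zeta,\zeta'$ be independent copies of $\zeta_0$. For $n\ge1$ put
\[
p_n=\PP(\zeta\ge n)\le\tfrac12,\qquad q_n=\PP(\zeta\le -n)\le\tfrac12,\qquad g_n=p_n+q_n,
\]
\[
\Lambda_n(\beta)=\log(1-p_n+p_ne^{\beta})+\log(1-q_n+q_ne^{-\beta})-\beta(p_n-q_n),
\qquad f_n(\tau)=\tau\Lambda_n(1/\tau).
\]
Thus $\Lambda_n$ is the centered logarithmic partition function of two Fermi states, one for a late customer and one for an early customer. We call $n$ a \emph{level} and $\tau$ a \emph{temperature}. The free energies are
\begin{equation}\label{F}
\Psi(T)=\inf_{0<\tau_1\le\dots\le\tau_T}\ \sum_{n=1}^T\Big(f_n(\tau_n)+\frac{\tau_n}{n}\Big),
\qquad
F=\max_{T=0,1,2,\dots}\big(\Psi(T)-\eps T\big).
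\end{equation}
Here $\Psi(0)=0$, and $\Psi(T)=\Psi(\lfloor T\rfloor)$ for real $T$. The errors will be measured by
\[
s(T)=\big(1+\E\min(|\zeta|,T)\big)^{1/2},\qquad \LL(x)=\log\log(16+x),\qquad \lambda=\LL(1/\eps)\ge1 .
\]
For integer $T$ we have $s(T)^2=1+\sum_{n\le T}g_n\ge Tg_T$. The function $s$ is nondecreasing, while $s(T)^2/T$ and $(s(T)^2-1)/T$ are nonincreasing. Throughout, $c$ and $C$ denote positive universal constants, and $C_\delta$ depends only on $\delta$.

The logarithmic moment generating function of a Bernoulli$(p)$ variable has second derivative at most $1/4$. At $\beta$, this second derivative is within a factor $e^{|\beta|}$ of $p(1-p)$. Hence the function $f_n$, which is nonnegative, convex and nonincreasing, satisfies
\begin{equation}\label{fn}
f_n(\tau)\le\frac1{4\tau}\quad(\tau>0),\qquad\qquad \frac{c\,g_n}{\tau}\le f_n(\tau)\le\frac{g_n}{\tau}\quad(\tau\ge1).
\end{equation}
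In particular, \emph{capping} the temperatures, that is, replacing each $\tau_n$ by $\min(\tau_n,s(T))$, increases the sum in \eqref{F} by at most $s(T)$.

\begin{lem}\label{elem}
For integers $0\le D<T\le T'$:
\begin{itemize}
\item[(a)] $\Psi(T)\le2\sqrt T$. Hence the maximum in \eqref{F} is attained and $0\le F\le1/\eps$.
\item[(b)] $\Psi(T)\le\Psi(T')\le\Psi(T)+5s(T)\sqrt{T'/T}$.
\item[(c)] $\displaystyle\sum_{D<n\le T}\frac{s(n)^2-1}{n}\le C\big(1+\Psi(T)\big)\Big(1+\Psi(T)+\sum_{D<n\le T}\frac1n\Big)$. Hence $s(T)\le C(1+\Psi(T))$.
\end{itemize}
\end{lem}

\begin{proof}
For (a) take $\tau_n=\sqrt n/2$. The first inequality of (b) holds because all the terms are nonnegative. For the second, cap $\tau_1,\dots,\tau_T$ and put $\tau_n=s(T)\sqrt{n/T}$ for $n>T$. Since $g_n\le s(T)^2/T$, each new term is at most $2s(T)/\sqrt{nT}$.

For (c), choose temperatures for which the sum in \eqref{F} is at most $P=1+\Psi(T)$. Then $\sum\tau_n/n\le P$. By \eqref{fn} and monotonicity,
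\[
\frac{c\,(s(n)^2-1)}{1+\tau_n}\le\sum_{m\le n}f_m(1+\tau_n)\le P .
\]
Multiply by $(1+\tau_n)/n$ and sum over $n$. The last assertion is the case $D=\lfloor T/2\rfloor$.
\end{proof}

Let $A_k$ be the number of arrivals in $(-k,0]$ and let $Z_k=A_k-k$. This process has stationary increments.

\begin{lem}\label{var}
We have $\E Z_k=0$ and
\[
\tfrac12\big(s(k)^2-1\big)\le\Var Z_k=\E\min(|\zeta-\zeta'|,k)\le2\big(s(k)^2-1\big).
\]
\end{lem}

\begin{proof}
The variable $A_k$ is a sum of independent indicators. Their means add up to $k$, and the squares of their means add up to $\E(k-|\zeta-\zeta'|)^+$. This gives the mean and the variance. The upper bound is the triangle inequality. Since $0$ is a median, $|\zeta-\zeta'|\ge|\zeta|$ has conditional probability at least $1/2$ given $\zeta$, which gives the lower bound.
\end{proof}

\section{The PSRA queue: finite horizon}

In this section we compare $\Psi(T)$ with
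\[
\Phi(T)=\E\max_{0\le k\le T}Z_k .
\]
We begin with two estimates on independent indicators. Let $u_i$ be countably many independent random elements of $\Z\cup\{\partial\}$, where $\partial$ means that the point is absent. Suppose that $v=\sum_i\PP(u_i\ne\partial)<\infty$. We call
\[
\Delta=\sup_{I}\Big|\sum_i\big(\1\{u_i\in I\}-\PP(u_i\in I)\big)\Big|,
\]
where $I$ runs over the intervals of $\Z$, a \emph{discrepancy of mass} $v$.

\begin{lem}\label{disc}
We have $\E\Delta\le C(1+\sqrt v)$. If $v\le s^2e^{-\eta\ell}$ with $s,\eta,\ell>0$, then
\[
\E\, e^{\ell\Delta/\kappa}\le4e,\qquad\text{where }\ \kappa=\kappa(\eta,\ell)=8/\eta+4s\ell e^{-\eta\ell/4}.
\]
\end{lem}

\begin{proof}
By symmetrization, $\E e^{\theta\Delta}\le\E\exp(2\theta\sup_I|\sum_ie_i\1\{u_i\in I\}|)$ for $\theta>0$, with independent signs $e_i$. Suppose that $N$ points are present, and condition on their positions. The supremum is at most twice the maximal modulus of a simple random walk with $N$ steps. L\'evy's inequality gives
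\[
\E e^{\theta\Delta}\le4\,\E(\cosh4\theta)^N\le4\exp\big(v(\cosh4\theta-1)\big).
\]
The choice $4\theta=1/(1+\sqrt v)$ proves the first claim.

For the second let $\theta=\ell/\kappa$ and $r=se^{-\eta\ell/4}$, so that $v\le r^2e^{-\eta\ell/2}$. If $r\le1$ use $4\theta\le\eta\ell/2$. If $r>1$ use $4\theta\le1/r$. In both cases $v(\cosh4\theta-1)\le1$.
\end{proof}

If $\ell_1,\dots,\ell_K$ are distinct positive integers, then
\begin{equation}\label{sumk}
\sum_{j\le K}\kappa(\eta,\ell_j)\le C_\eta(K+s).
\end{equation}

The next lemma uses two classical facts about a finite sum $B$ of independent Bernoulli variables. First, $\PP(B\ge\lfloor\E B\rfloor)\ge1/2$ \cite{JS}. Second, if $\E B$ is an integer, then it is a most probable value of $B$ \cite{Dar}.

\begin{lem}\label{cramer}
Let $R=B-\E B$ and $I(x)=\sup_\beta(\beta x-\log\E e^{\beta R})$. For $x\ge0$ and $0<\delta<1$,
\[
\PP(R>x-1)\ge\exp\big(-(1+\delta)I(x)-C/\delta\big).
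\]
\end{lem}

\begin{proof}
Assume $I(x)<\infty$ and put $x'=\lfloor\E B+x\rfloor-\E B\in(x-1,x]$. If $x'\le0$, the first fact applies. Otherwise $I(x')\le I(x)$. If $x'$ is the largest value of $R$, then $\PP(R=x')=e^{-I(x')}$.

In the remaining case, tilt the law by $e^{\beta R}$, with $\beta>0$ chosen so that the mean of $R$ becomes $x'$. Write $\tilde\E$ and $w^2$ for the tilted expectation and variance. Under the tilt, $B$ is a sum of independent Bernoulli variables with integer mean. The two facts and Chebyshev's inequality give
\[
\PP(R\ge x')=e^{-I(x')}\,\tilde\E\big[e^{-\beta(R-x')};R\ge x'\big]
\ge e^{-I(x')}\max\Big\{\frac{e^{-2\beta w}}4,\ \frac3{4(4w+1)}\Big\}.
\]
With $\beta'=\min(\beta,1)$, the bound on second derivatives stated before \eqref{fn} gives
\[
I(x')=\log\tilde\E e^{-\beta(R-x')}\ge\log\tilde\E e^{-\beta'(R-x')}\ge(\beta'w)^2/(2e).
\]
Use the first term of the maximum if $\beta\le1$, and the second otherwise. We get $\PP(R\ge x')\ge c\exp(-I(x')-C\sqrt{I(x')})$, which implies the claim.
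\end{proof}

We now decompose the arrival process into levels. For $t\in\Z$ let
\[
y_i(t)=\1\{i+\zeta_i>t\}-\PP(i+\zeta_i>t),\qquad X(t)=\sum_{i\in\Z}\big(y_i(t)-y_i(0)\big).
\]
The series converges in $L^1$. The vector $(Z_k)_{k\le T}$ has the law of $(X(T-k)-X(T))_{k\le T}$, so $\Phi(T)=\E\max_{0\le t\le T}X(t)$.

At time $t$, level $n$ consists of the customers $t+1-n$ and $t+n$. Put
\[
Y_n(t)=y_{t+1-n}(t)+y_{t+n}(t),\qquad U_D(t)=\sum_{n\le D}Y_n(t).
\]
For fixed $t$ the variables $Y_n(t)$ are independent. The logarithmic moment generating function of $Y_n(t)$ is $\Lambda_n$, and its variance is at most $g_n$.

\begin{lem}\label{osc}
For $D\ge0$, the oscillation of $X-U_D$ on an interval of length $h$ is at most the sum of two discrepancies of mass $hg_{D+1}$.
\end{lem}

\begin{proof}
Up to a term that does not depend on $t$, customer $i$ contributes to $X(t)-U_D(t)$ the centered version of
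\[
\1\{i+D\le t<i+\zeta_i\}-\1\{i+\zeta_i\le t<i-D\}.
\]
This function vanishes unless $|\zeta_i|>D$. In that case it jumps by $-1$ at $i+\zeta_i$ and by $+1$ at $i+D\operatorname{sgn}\zeta_i$. Each of these two families of points is independent over $i$ and has mean $g_{D+1}$ per site. Restrict them to the given interval.
\end{proof}

For the next three lemmas take $T=2^N-1$ and $s=s(T)$. For $1\le m\le N$, \emph{shell} $m$ consists of the levels $2^{N-m}\le n<2^{N-m+1}$. Thus the slowest levels come first. Let $\Gamma_m$ be the sum of $\Lambda_n$ over shell $m$, and let $I_m$ be its Legendre transform. Define
\begin{equation}\label{primal}
\Psi^*=\max\Big\{\sum_{m\le N}x_m:\ x_m\ge0,\ \ \sum_{i\le m}I_i(x_i)\le m\log2\ \text{ for all }m\le N\Big\}.
\end{equation}

\begin{lem}\label{dual}
We have
\begin{equation}\label{dualf}
\Psi^*=\inf_{\tau^*_1\ge\dots\ge\tau^*_N>0}\ \sum_{m\le N}\tau^*_m\big(\Gamma_m(1/\tau^*_m)+\log2\big),
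\end{equation}
and $|\Psi^*-\Psi(T)|\le2s$.
\end{lem}

\begin{proof}
Problem \eqref{primal} is a convex program on the compact box where the $I_m$ are finite, and $x=0$ satisfies its $N$ entropy constraints strictly. Hence Lagrange duality applies. If $\mu_m\ge0$ are the multipliers, put $\tau^*_m=\sum_{i\ge m}\mu_i$. Since $\sup_{x\ge0}(x-\tau I_m(x))=\tau\Gamma_m(1/\tau)$, extended continuously to $\tau=0$, we obtain \eqref{dualf}.

In either problem we may cap the temperatures at $s$, at a cost of at most $s$. Given $(\tau_m^*)$, assign to each level the temperature of its shell. The sum of $1/n$ over the first $m$ shells is at most $m\log2+1$. Summation by parts gives $\sum\tau_n/n\le\log2\sum\tau^*_m+s$, so $\Psi(T)\le\Psi^*+2s$.

Conversely, given $(\tau_n)$, put $\tau_1^*=s$, and for $m\ge2$ let $\tau_m^*$ be the lowest temperature in shell $m-1$. This does not increase any $f_n$. The sum of $1/n$ over a shell is at least $\log2$, so $\log2\sum\tau_m^*\le s+\sum\tau_n/n$. Hence $\Psi^*\le\Psi(T)+2s$.
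\end{proof}

\begin{lem}\label{upper}
For $0<\delta<1/2$ we have $\Phi(T)\le(1+2\delta)^2\Psi^*+C_\delta(s+\log N)$.
\end{lem}

\begin{proof}
Let $m_0=\lceil1/\delta\rceil$. If $N\le m_0$, use $\Phi(T)\le\E A_T=T$. Otherwise put $m_j=\min(N,\lceil(1+\delta)m_{j-1}\rceil)$, and stop at the first index $K$ with $m_K=N$. Then $K\le C_\delta\log N$ and $m_j\le(1+2\delta)m_{j-1}$.

Put $D_j=2^{N-m_j}-1$ and $R_j=U_{D_{j-1}}-U_{D_j}$. This is the sum over the shells $m_{j-1}<m\le m_j$. Denote its logarithmic moment generating function by $\Gamma^{(j)}$. Since $Tg_{D_0+1}\le2^{m_0}s^2$, Lemmas \ref{disc} and \ref{osc} give
\[
\Phi(T)\le\E\max_{0\le t\le T}\sum_{j=1}^KR_j(t)+C_\delta s .
\]

Divide $\{0,\dots,T\}$ into windows of $h_j=2^{(N-m_j-\lceil\delta m_j\rceil)^+}$ consecutive integers. These partitions refine one another as $j$ increases, and the $j$-th has at most $2^{(1+2\delta)m_j}$ windows. Let $\pi_jt$ be the first point of the window containing $t$. Let $\omega_j$ be the largest oscillation of $R_j$ on a window of the $j$-th partition.

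If $h_j=1$, then $\omega_j=0$. Otherwise Lemma \ref{osc} bounds the oscillation on each window by four discrepancies of mass at most
\[
h_jg_{D_j+1}\le s^2h_j/(D_j+1)\le s^2e^{-\delta m_j/2}.
\]
The exponential bound in Lemma \ref{disc} gives $\E\omega_j\le C\kappa(\delta/2,m_j)$. By \eqref{sumk}, $\sum_j\E\omega_j\le C_\delta(K+s)$.

Take temperatures as in \eqref{dualf}. Set $\theta_j=\tau^*_{m_{j-1}}$ for $1\le j\le K$, and $\theta_{K+1}=0$. Summation by parts gives
\[
\sum_jR_j(t)=\sum_j\theta_j\Gamma^{(j)}(1/\theta_j)+\sum_j(\theta_j-\theta_{j+1})H_j(t),
\qquad
H_j(t)=\sum_{i\le j}\Big(\frac{R_i(t)}{\theta_i}-\Gamma^{(i)}(1/\theta_i)\Big).
\]
Replacing each $H_j(t)$ by $H_j(\pi_jt)$ changes the right side by at most $\sum_i\omega_i$. Since $\E e^{H_j(t)}=1$,
\[
\E\max_tH_j(\pi_jt)\le(1+2\delta)m_j\log2\le(1+2\delta)^2m_{j-1}\log2 .
\]
Finally, because the $\tau^*_m$ are nonincreasing,
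\[
\sum_j(\theta_j-\theta_{j+1})m_{j-1}\le\sum_m\tau^*_m,
\qquad
\sum_j\theta_j\Gamma^{(j)}(1/\theta_j)\le\sum_m\tau_m^*\Gamma_m(1/\tau^*_m).
\]
Take the infimum over the temperatures.
\end{proof}

For the lower bound we must separate the scales, which share their customers. We do so by restricting the binary digits of the time. The fast scales then use only a sparse set of customers, and this set can be removed from the slow scales.

\begin{lem}\label{lower}
If $\delta=1/L$ with an integer $L\ge20$, then $\Phi(T)\ge(1-14\delta)\Psi^*-C_\delta(s+\log N)$.
\end{lem}

\begin{proof}
Let $(x_m)$ attain \eqref{primal}. Let $M\ge\delta^{-2}$ be a large integer, to be chosen depending only on $\delta$.

\smallskip
\emph{Step 1: groups and gaps.} Put $m_0=M$ and $m_k=\lceil(1+\delta^2)m_{k-1}\rceil\le(1+2\delta^2)m_{k-1}$. For some residue class of $k$ modulo $L$, the intervals $(m_{k-1},m_k]$ carry at most $\delta\Psi^*$ of the sum $\sum x_m$. Call these intervals \emph{gaps}. Let $l_1\le2M$ be the end of the first gap. By Young's inequality $x_m\le s(I_m(x_m)+\Gamma_m(1/s))$, so \eqref{fn} and \eqref{primal} give $\sum_{m\le l_1}x_m\le C_\delta s$. If $l_1\ge N$ we are done.

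Otherwise the shells after $l_1$ and outside the gaps form \emph{groups} $(l_j,r_j]$, $1\le j\le K$, where $r_K\le N$ and $K\le C_\delta\log N$. They carry at least $(1-\delta)\Psi^*-C_\delta s$ of the sum. They satisfy $r_j\le(1+3\delta)l_j$ and, for $j<K$,
\begin{equation}\label{geom}
l_{j+1}\ge(1+\delta)l_j,\qquad \delta^2r_j\le l_{j+1}-r_j\le2\delta^2r_j .
\end{equation}
Group $j$ consists of the levels $P_j\le n<Q_j$, where $P_j=2^{N-r_j}$ and $Q_j=2^{N-l_j}$. Let $R_j(t)$ now denote the sum of $Y_n(t)$ over these levels. Put
\[
z_j=(1-10\delta)\sum_{l_j<m\le r_j}x_m ,
\]
and let $J_j$ be the value at $z_j$ of the Legendre transform associated with $R_j(t)$. By convexity $J_j\le(1-10\delta)\sum_{l_j<m\le r_j}I_m(x_m)$. Hence
\begin{equation}\label{budget}
J_1+\dots+J_j\le(1-10\delta)\,r_j\log2 .
\end{equation}

\emph{Step 2: separating the groups.} Write $t\in\{0,\dots,T\}$ in binary, with digit $m$ having weight $2^{N-m}$. Let $\mathcal T$ be the set of times whose digits vanish in all the gaps $(r_j,l_{j+1}]$ with $j<K$. For such a time, the remainder of $t$ modulo $P_j$ is less than $Q_{j+1}$. Define
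\[
E_j=\{i\in\Z:\operatorname{dist}(i,P_j\Z)<2Q_{j+1}\}\quad(j<K),\qquad E_K=\emptyset .
\]
Obtain $\tilde R_j(t)$ from $R_j(t)$ by deleting the terms $y_i(t)$ with $i\in E_j$.

The customers in $R_j(t)$ are at distance less than $Q_j$ from $t$. So for $t\in\mathcal T$, all the customers in groups later than $j$ belong to $E_j$. It follows that the $K$ processes $(\tilde R_j(t))_{t\in\mathcal T}$ use disjoint sets of customers, and are independent. Also, $\tilde R_j(t)$ and $\tilde R_j(t')$ are independent when $|t-t'|\ge2Q_j$.

By \eqref{geom}, at most $4\delta l_j$ of the first $l_j$ digits are forced to vanish. At least $(1-7\delta)r_j$ of them are therefore free. If $|t-t'|<2Q_j$, then given $t$ there are at most five possible values of $\lfloor t'/Q_j\rfloor$. Thus
\begin{equation}\label{pairs}
\frac{\#\{(t,t')\in\mathcal T^2:|t-t'|<2Q_j\}}{|\mathcal T|^2}\le5\cdot2^{-(1-7\delta)r_j}.
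\end{equation}

\emph{Step 3: the cost of the deletion.} Let $j<K$. Each run of levels $kP_j\le n<(k+1)P_j$ contains at most $4Q_{j+1}$ deleted customers on each side of $t$. Moreover $P_j\sum_{k\ge1,\,kP_j\le T}g_{kP_j}\le s^2$. Hence $|R_j(t)-\tilde R_j(t)|$ is bounded by two discrepancies, one for late and one for early customers, each of mass at most
\[
4s^2Q_{j+1}/P_j\le4s^22^{-\delta^2r_j}\le s^2e^{-\delta^2r_j/2}
\]
when $M$ is large. Put $\kappa_j=\kappa(\delta^2/2,r_j)$. Lemma \ref{disc} gives
\[
\PP\big(|R_j(t)-\tilde R_j(t)|>2\kappa_j\big)\le8e\cdot e^{-r_j},
\]
which is also true for $j=K$. By Lemma \ref{cramer} and \eqref{budget},
\[
\PP(R_j(t)>z_j-1)\ge e^{-(1+\delta)J_j-C/\delta}\ge2^{-r_j}e^{-C/\delta}.
\]
Since $r_j\ge M$, for large $M$ we conclude that
\begin{equation}\label{alpha}
\alpha_j(t):=\PP\big(\tilde R_j(t)>z_j-1-2\kappa_j\big)\ge\tfrac12e^{-(1+\delta)J_j-C/\delta}.
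\end{equation}

\emph{Step 4: the second moment.} Let $\mathcal E_t$ be the event that $\tilde R_j(t)>z_j-1-2\kappa_j$ for all $j$, and that
\[
U_T(t)-\sum_j\tilde R_j(t)\ge-s/\sqrt\delta .
\]
For fixed $t$ the left side is centered, has variance at most $s^2$, and is independent of the variables $\tilde R_j(t)$. Therefore
\[
\mathcal N=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\frac{\1_{\mathcal E_t}}{\prod_j\alpha_j(t)}
\]
has mean at least $1-\delta$.

To bound $\E\mathcal N^2$, drop the last condition from $\mathcal E_t$. The term of a pair $(t,t')$ then factorizes over the groups. The factor of group $j$ is $1$ if $|t-t'|\ge2Q_j$, and at most $1/\alpha_j(t')$ otherwise. Since $Q_j$ decreases, \eqref{budget}, \eqref{pairs} and \eqref{alpha} give
\[
\E\mathcal N^2\le1+5\sum_{j\le K}(2e^{C/\delta})^j\,2^{-2\delta r_j}\le1+\delta .
\]
The last inequality holds for large $M$, because $r_j\ge M(1+\delta)^{j-1}$. Hence $\PP(\mathcal N>0)\ge(1-\delta)^2/(1+\delta)\ge1-3\delta$.

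On the event $\mathcal N>0$, \eqref{sumk} gives
\[
\max_{0\le t\le T}U_T(t)\ge\sum_j(z_j-1-2\kappa_j)-s/\sqrt\delta\ge(1-11\delta)\Psi^*-C_\delta(s+\log N).
\]
The negative part of this maximum is always at most $|U_T(0)|$, whose mean is at most $s$. Finally, $\Phi(T)\ge\E\max_tU_T(t)-Cs$ by Lemmas \ref{disc} and \ref{osc}, since $Tg_{T+1}\le s^2$.
\end{proof}

\begin{theo}\label{finite}
For every delay law, every integer $T\ge1$ and every $\delta>0$,
\[
|\Phi(T)-\Psi(T)|\le\delta\,\Psi(T)+C_\delta\big(s(T)+\LL(T)\big).
\]
\end{theo}

\begin{proof}
For $T=2^N-1$, combine Lemmas \ref{dual}, \ref{upper} and \ref{lower}, with a smaller $\delta$. Any other $T$ lies between two consecutive numbers of this form. Both $\Phi$ and $\Psi$ are monotone, and by Lemma \ref{elem}(b) the values of $\Psi$ at these two numbers differ by at most $Cs(T)$.
\end{proof}

\section{The PSRA queue: stationary regime}

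To pass to the infinite horizon we use the concentration inequality of Klein and Rio \cite[Theorems 1.1 and 1.2]{KR}. Let $B$ be the maximum of finitely many sums $\sum_i\phi_{k,i}(\zeta_i)$, whose terms are centered and bounded by $1$ in modulus. Let $v$ be $2\E B$ plus the largest variance of these sums. Then
\begin{equation}\label{KR}
\PP(|B-\E B|\ge x)\le2\exp\Big(-\frac{x^2}{2v+3x}\Big).
\end{equation}
The inequality extends to our infinite sums by $L^2$ approximation.

For an integer $h\ge1$ put
\[
B_j=\max_{jh\le k\le(j+1)h}Z_k,\qquad u^2=\Phi(h)+s(h)^2 .
\]

\begin{lem}\label{tail}
We have $\E|B_0-\Phi(h)|\le Cu$. For $y>0$ and integers $J\ge1$,
\[
\E\sup_{j\ge J}\big(B_j-\Phi(h)-jy\big)^+\le\frac{Cu^6}{y^5J}.
\]
\end{lem}

\begin{proof}
Each $B_j$ has mean $\Phi(h)$. By Lemma \ref{var}, \eqref{KR} holds for $B_j$ with $v\le2(j+1)u^2$. Since $u\ge1$, it follows that $\E|B_j-\Phi(h)|^6\le C(j+1)^3u^6$. Now use $(x-jy)^+\le x^6/(jy)^5$ and sum over $j$.
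\end{proof}

The next lemma removes the service times. For $a>0$ let $W_a=\sup_{k\ge0}(Z_k-a\eps k)$.

\begin{lem}\label{sandwich}
For $0<\delta\le1/2$ there are variables $\Theta^\pm\ge0$ with $\E\Theta^\pm\le\Var S_0/(2\delta\eps)\le1/(2\delta)$ such that $W\le W_{1-\delta}+\Theta^+$. If $\eps$ is small enough in terms of $\delta$, then also $W\ge(1-\delta)W_{1+2\delta}-\Theta^-$.
\end{lem}

\begin{proof}
List the service times of the customers who have arrived by time $0$ as $S_1',S_2',\dots$, in reverse order of arrival, breaking ties by index. They are i.i.d.\ and independent of the arrivals. Let
\[
\Theta^\pm=\sup_{n\ge0}\sum_{i\le n}\big(\pm(S_i'-\varrho)-\delta\eps\big).
\]
Kingman's inequality \cite{King2} bounds the mean supremum of a random walk with drift $-\mu<0$ by its step variance divided by $2\mu$. This gives the bound on $\E\Theta^\pm$. The $k$-th term of \eqref{W} lies between
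\[
(\varrho-\delta\eps)Z_k-(1+\delta)\eps k-\Theta^-\qquad\text{and}\qquad(\varrho+\delta\eps)Z_k-(1-\delta)\eps k+\Theta^+ .
\]
Take suprema over $k$, and note that $0<\varrho+\delta\eps<1$ and that $\varrho-\delta\eps\to1$ as $\eps\to0$.
\end{proof}

\begin{theo}\label{main}
Let the delay law be arbitrary, let $0\le S_i\le1$, and let $\varrho\in[1/2,1)$. Then
\begin{equation}\label{order}
c\,(F+\lambda)\le\E W+\lambda\le C\,(F+\lambda).
\end{equation}
Moreover, with $s=s(\lceil(F+\lambda)/\eps\rceil)$, for every $\delta>0$,
\begin{equation}\label{sharp}
\E|W-F|\le\delta F+C_\delta(s+\lambda).
\end{equation}
\end{theo}

\begin{proof}
Put $b=F+\lambda$ and $T=\lceil b/\eps\rceil$, and assume $\delta<1$. By the definition of $F$ and Lemma \ref{elem},
\begin{equation}\label{basic}
\Psi(T)\le Cb,\qquad s\le Cb,\qquad \eps b\le C,\qquad\LL(T)\le C\lambda .
\end{equation}

Take $h=\lceil\delta T\rceil$, so that $\delta b\le\eps h\le\delta b+1$. Since $\Psi(h)\le F+\eps h$, Theorem \ref{finite} gives
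\[
\Phi(h)\le F+C\delta b+C_\delta(s+\lambda).
\]
In particular $u\le s+C_\delta\sqrt b\le C_\delta b$. Now
\begin{equation}\label{peel}
W_{1/2}\le\Phi(h)+|B_0-\Phi(h)|+\sup_{j\ge1}\big(B_j-\Phi(h)-j\eps h/2\big)^+ .
\end{equation}
By Lemma \ref{tail}, the last two terms have total mean at most $C_\delta u\le\delta b+C_\delta s$. With Lemma \ref{sandwich} we obtain
\begin{equation}\label{up}
\E(W-F)^+\le\E(W_{1/2}-F)^++1\le C\delta b+C_\delta(s+\lambda).
\end{equation}

Let $T_0$ attain the maximum in \eqref{F}. If $T_0>T$, Lemma \ref{elem}(b) gives
\[
bT_0/T\le\eps T_0\le\Psi(T_0)\le Cb\sqrt{T_0/T}.
\]
So in all cases $T_0\le CT$ and $\Psi(T_0)\le Cb$. Average over the service times by Jensen's inequality and apply Theorem \ref{finite}:
\[
\E W\ge\varrho\,\Phi(T_0)-\eps T_0\ge F-C(\delta+\eps)b-C_\delta(s+\lambda).
\]
We have $\eps b\le C$ and $\E|W-F|=2\E(W-F)^+-(\E W-F)$. Together with \eqref{up}, this proves \eqref{sharp} after a change of $\delta$.

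The upper bound in \eqref{order} follows from \eqref{sharp} and \eqref{basic}. For the lower bound, \eqref{sharp} gives $\E W\ge F/2-C_1(s+\lambda)$ with a universal $C_1$. This suffices if $s\le b/(4C_1)$.

Otherwise take $k=\lceil\gamma T\rceil$ with $0<\gamma<1$. Since $\E Z_k^4\le3(\Var Z_k)^2+\Var Z_k$, H\"older's inequality gives $\E Z_k^+\ge(\sqrt{\Var Z_k}-1)/4$. By Lemma \ref{var},
\[
\E W\ge\varrho\,\E Z_k^+-\eps k\ge c\sqrt\gamma\,s-\gamma b-C .
\]
For a small universal $\gamma$ the right side is at least $cb-C$. This proves \eqref{order}, because $\lambda\ge1$.
\end{proof}

\begin{rem}\label{necessary}
The term $\lambda$ cannot be removed. Let $T=\lfloor1/\eps\rfloor$, and let $\zeta$ equal $T$ with probability $\eps$ and $0$ otherwise. For $h=\lceil1/\eps\rceil$, Lemmas \ref{disc} and \ref{osc} with $D=0$ give $u\le C$. Hence $\E W\le C$ by \eqref{peel} and Lemmas \ref{tail} and \ref{sandwich}.

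On the other hand, let $2\le n\le T$ and $\beta_n=\log(e/(n\eps))$. Then
\[
\Lambda_n(\beta_n)\ge\log\Big(1+\frac{e-1}n\Big)-\frac1n\ge\frac1{5n}.
\]
Considering $\tau\le1/\beta_n$ and $\tau\ge1/\beta_n$ separately, we get $f_n(\tau)+\tau/n\ge1/(5n\beta_n)$ for every $\tau$. Summing over $n$ gives $F\ge c\lambda-C$.
\end{rem}

For general service times the two sources of randomness add, up to constants.

\begin{cor}\label{service}
Let the delay law be arbitrary, and let the $S_i\ge0$ have any law with mean $\varrho\in[1/2,1)$ and finite variance. Then
\[
c\Big(F+\frac{\Var S_0}{\eps}+\lambda\Big)\le\E W+\lambda\le C\Big(F+\frac{\Var S_0}{\eps}+\lambda\Big).
\]
\end{cor}

\begin{proof}
Keep $b$ and $T$ as above. The inequality $\E W\le\E W_{1/2}+\Var S_0/\eps$ from Lemma \ref{sandwich} did not use $S_i\le1$, and $\E W_{1/2}\le Cb$ by \eqref{up}. Jensen's inequality and the case $S_i\equiv\varrho$ of \eqref{order} give $\E W+\lambda\ge cb$. It remains to show that $\E W\ge\Var S_0/(4\eps)-Cb$.

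Let $\Theta=\max_{n\ge0}\sum_{i\le n}(S_i'-1-\eps)$. Let $\chi$ be an independent step of this walk, and let $I=(\Theta+\chi)^-\le2$. The classical moment identities \cite{King2} read $\E I=2\eps$ and $4\eps\,\E\Theta=\E\chi^2-\E I^2$. Hence $\E\Theta\ge\Var S_0/(4\eps)-1$.

Let $k_n=\min\{k:A_k\ge n\}$. Evaluate \eqref{W} at $k_n$, where $n$ is the first index attaining $\Theta$. Since the $S_i'$ are independent of the arrivals,
\[
\E W\ge\E\Theta-\sup_n\big(\E k_n-n-\eps n\big).
\]
By Bernstein's inequality and $\Var Z_{n+j}\le2s(n)^2+j$,
\[
\E k_n-n\le\sum_{j\ge0}\PP(Z_{n+j}<-j)\le\sum_{j\ge0}e^{-j^2/(4s(n)^2+3j)}\le Cs(n)\le Cb\sqrt{1+n/T}.
\]
As $\eps n\ge bn/T$, the supremum is at most $Cb$.
\end{proof}

Estimate \eqref{sharp} identifies $W$ to first order when $s+\lambda=o(F)$. When $s$ is of the order of $F$, a Gaussian term appears. The next theorem covers both cases.

\begin{theo}\label{limit}
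Consider a sequence of systems with $0\le S_i\le1$ and $\eps\to0$, in which the delay law may vary arbitrarily. Let $b$ be positive numbers with $\lambda=o(b)$. Suppose that for every $t>0$ the finite limits
\begin{equation}\label{hyp}
V(t)=\lim\frac{\E\min(|\zeta-\zeta'|,\,tb/\eps)}{b^2},\qquad\psi(t)=\lim\frac{\Psi(tb/\eps)}b
\end{equation}
exist. Let $G$ be the separable centered Gaussian process with stationary increments, $G(0)=0$ and $\Var G(t)=V(t)$. Then
\[
\frac Wb\ \longrightarrow\ \psi(0+)+\sup_{t\ge0}\big(G(t)-t\big)
\]
in distribution, and the means converge to the finite mean of the limit.

If $F/\lambda\to\infty$, then every subsequence has a further subsequence on which these hypotheses hold with $b=F$. In that case $W/F\to1$ in probability if and only if $s(F/\eps)=o(F)$.
\end{theo}

\begin{proof}
Put $T=b/\eps$. We have $b\to\infty$ and $\LL(T)\le\LL(b)+\lambda=o(b)$. The summands of $Z_k$ are bounded, so by Lemma \ref{var} and Lindeberg's theorem the finite-dimensional laws of $Z_{\lfloor tT\rfloor}/b$ converge to those of $G$. The second moments are bounded, and changing the indices by $O(1)$ has no effect.

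\smallskip
\emph{Short times.} Apply Lemma \ref{elem}(c) on $(\gamma T,T]$, divide by $b^2$, and pass to the limit. This gives $\int_\gamma^1V(t)\,dt/t\le C\psi(1)^2$ for all $\gamma\in(0,1)$. Since $V$ is nondecreasing,
\begin{equation}\label{Vlog}
V(\gamma)\log(1/\gamma)\le2\int_\gamma^{\sqrt\gamma}V(t)\,\frac{dt}t\longrightarrow0\qquad(\gamma\to0).
\end{equation}
In particular $G$ is continuous in probability, so its suprema may be taken over dyadic times.

\smallskip
\emph{Long times.} Fix $a>0$. For $h=\lfloor T\rfloor$, Theorem \ref{finite} gives $\Phi(h)=O(b)$, and hence $u=O(b)$. Use Lemma \ref{tail} with $y=a\eps h/2$. It shows that $\E W_a=O(b)$. For integers $R$ so large that eventually $Ry\ge\Phi(h)$, it also shows that
\begin{equation}\label{far}
\limsup\frac1b\,\E\sup_{k\ge RT}(Z_k-a\eps k)^+=O(1/R).
\end{equation}

\emph{Intermediate times.} Now take $\gamma=2^{-l}$, $h=\lceil\gamma T\rceil$ and $J=R/\gamma$. Then
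\[
\Big|\max_{k\le Jh}(Z_k-a\eps k)-\Phi(h)-\max_{j<J}(Z_{jh}-a\eps jh)\Big|
\le a\eps h+\max_{j<J}|B_j-Z_{jh}-\Phi(h)| .
\]
Each $B_j-Z_{jh}$ has the law of $B_0$. By \eqref{KR}, the last maximum has mean at most $C(u\sqrt{\log2J}+\log2J)$. Also $\limsup u^2/b^2\le2V(\gamma)$. So the mean of the right side, divided by $b$, has upper limit at most
\[
a\gamma+C\sqrt{V(\gamma)\log(2R/\gamma)} .
\]
By \eqref{Vlog}, this tends to $0$ with $\gamma$ for fixed $R$. By Theorem \ref{finite}, for every $\delta>0$,
\[
\limsup|\Phi(h)/b-\psi(\gamma)|\le\delta\psi(\gamma)+C_\delta\sqrt{2V(\gamma)} ,
\]
so the left side also tends to $0$ with $\gamma$.

The variable $b^{-1}\max_{j<J}(Z_{jh}-a\eps jh)$ converges in law, together with its mean, to $\max_{j<J}(G(j\gamma)-aj\gamma)$. As $\gamma\downarrow0$ and $R\uparrow\infty$, the latter increases to $L_a=\sup_{t\ge0}(G(t)-at)$. This limit is integrable because $\E W_a=O(b)$.

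Take the limit along the sequence, then let $\gamma\to0$, and then let $R\to\infty$ using \eqref{far}. We obtain $W_a/b\to\psi(0+)+L_a$ in the Wasserstein distance of order one.

\smallskip
\emph{Service times.} Eventually both $W$ and $W_1$ lie between the two bounds of Lemma \ref{sandwich}. Hence
\[
\limsup\E|W-W_1|/b\le\delta\psi(0+)+\E L_{1-\delta}-(1-\delta)\E L_{1+2\delta}.
\]
The function $a\mapsto\E L_a$ is finite and convex on $(0,\infty)$, hence continuous. Letting $\delta\to0$ proves the convergence.

\smallskip
Finally, suppose that $F/\lambda\to\infty$ and take $b=F$. Then $\eps\le1/F\to0$. The functions in \eqref{hyp} are monotone in $t$. They are locally uniformly bounded, by $\Psi(tF/\eps)\le(1+t)F$ and Lemmas \ref{elem}(c) and \ref{var}. Helly's theorem gives the subsequence.

If $s(F/\eps)=o(F)$, then $W/F\to1$ by \eqref{sharp}. Otherwise $V(1)>0$ along some subsequence. The limit there is at least $G(1)-1$, so it is not constant.
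\end{proof}

\section{The PSRA queue: explicit regimes}

We use the following observation. If nonnegative nonincreasing functions $\varphi_k$ on $(0,\infty)$ converge pointwise to a finite function $\varphi$, then
\begin{equation}\label{inf}
\inf_{x>0}\big(\varphi_k(x)+x\big)\longrightarrow\inf_{x>0}\big(\varphi(x)+x\big).
\end{equation}
Indeed, large values of $x$ are irrelevant, and rounding $x$ up to a multiple of $\eta$ costs at most $\eta$.

We start with the rescaled delays of \cite{GNS}. The arrivals are locally close to Poisson as soon as the scale $\sigma$ is large. For the queue, the crossover takes place only when $\sigma$ is of order $\eps^{-2}$.

\begin{cor}\label{scale}
Let $0\le S_i\le1$ and $\xi=\sigma\chi$, where $\chi$ has a fixed continuous law with finite mean. Put $H(x)=\PP(\chi>x)$ and $v=\int H(1-H)\,dx$, and let $\chi'$ be an independent copy of $\chi$. Let $\sigma\to\infty$ and $\eps\to0$, and put $\ell=\log\frac1{\eps\sqrt\sigma}$. The following limits hold in distribution, with convergence of the means.
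\begin{itemize}
\item[(i)] If $\sigma\eps^2\to\infty$, then $\eps W$ tends to an exponential variable of mean $1/2$, as in the $M/D/1$ queue.
\item[(ii)] If $\sigma\eps^2\to y\in(0,\infty)$, then $\eps W\to\sup_{t\ge0}(G(t)-t)$, with $V(t)=\E\min(y|\chi-\chi'|,t)$.
\item[(iii)] If $\ell\to\infty$ and $\ell=o(\sigma)$, then $W/\sqrt{2v\sigma\ell}\to1$.
\item[(iv)] If $\ell/\sigma\to y\in(0,\infty)$, then
\[
\frac W\sigma\to\inf_{\beta>0}\frac{y+\Lambda(\beta)}\beta,\qquad
\Lambda(\beta)=\int\big(\log(1-H+He^\beta)-\beta H\big)\,dx .
\]
\end{itemize}
\end{cor}

\begin{proof}
In (i) and (ii) take $b=1/\eps$. The first limit in \eqref{hyp} is the stated $V$, with $V(t)=t$ in (i). By Lemma \ref{elem}(a), every subsequential limit $\psi$ satisfies $\psi(t)\le2\sqrt t$, so $\psi(0+)=0$. Theorem \ref{limit} applies. In (i), $G$ is a Brownian motion, and the supremum is exponential with mean $1/2$.

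In (iii) and (iv) take $b=\sqrt{\sigma\ell}$. Then $\lambda=O(\log\sigma)=o(b)$, and $V=0$ because $\E|\zeta|=O(\sigma)$. Fix $t>0$ and put $T=tb/\eps$ and $\theta=\sqrt{\sigma/\ell}$. Note that $\theta\ell=b$ and $\log(T/\sigma)=\ell+O(\log\ell)$. For fixed $x>0$, dominated convergence, together with a Taylor expansion in (iii), gives
\[
\frac1b\sum_{n\ge1}f_n(x\theta)\longrightarrow\varphi(x)=
\begin{cases}v/(2x)&\text{in (iii)},\\ (x/y)\,\Lambda(\sqrt y/x)&\text{in (iv)}.\end{cases}
\]
The same sums restricted to $n\le K\sigma$ converge to functions that increase to $\varphi$ as $K\to\infty$.

For an upper bound on $\Psi(T)$ take $\tau_n=\min(\sqrt n/2,x\theta)$. The levels $n\le4x^2\theta^2$ contribute at most $4x\theta=o(b)$. The others contribute at most $(\varphi(x)+x+o(1))b$.

For a lower bound, take any admissible temperatures, let $D=\lfloor K\sigma\rfloor$, and write $\tau_D=x\theta$. By monotonicity the sum in \eqref{F} is at least
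\[
\sum_{n\le D}f_n(x\theta)+x\theta\log(T/D).
\]
Apply \eqref{inf} along the sequence, and again as $K\to\infty$. We find $\psi(t)=\inf_x(\varphi(x)+x)$ for every $t>0$. Theorem \ref{limit} now gives both limits.
\end{proof}

We next treat fixed laws on the boundary between \cite{AG12} and \cite{ACGX}.

\begin{cor}\label{cauchy}
Let $0\le S_i\le1$, fix the delay law, and let $\eps\to0$. The following limits hold in $L^1$.
\begin{itemize}
\item[(i)] If $x\PP(\xi>x)\to a_+$ and $x\PP(\xi<-x)\to a_-$ as $x\to\infty$, with $0<a_++a_-<\infty$, then
\[
\frac W{\log(1/\eps)}\to\inf_{\beta>0}\frac{1+a_+(e^\beta-1-\beta)+a_-(e^{-\beta}-1+\beta)}\beta .
\]
\item[(ii)] If $\PP(|\xi|>x)\sim a(\log x)^p/x$ with $a,p>0$, then
\[
\frac W{(\log(1/\eps))^{1+p/2}}\to\frac{\sqrt{2a}}{1+p/2}.
\]
\end{itemize}
\end{cor}

\begin{proof}
Set $p=0$ in (i), and let $\theta_n=(\log(n+1))^{p/2}$. Then $nf_n(x\theta_n)/\theta_n\to\varphi(x)$ for every $x>0$. In (i),
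\[
\varphi(x)=x\big(a_+(e^{1/x}-1-1/x)+a_-(e^{-1/x}-1+1/x)\big),
\]
and in (ii), $\varphi(x)=a/(2x)$.

The temperatures $\tau_n=x\theta_n$ are admissible and give an upper bound on $\Psi$. Minimizing each term separately and using \eqref{inf} gives the matching lower bound. Thus
\[
\Psi(T)\sim\frac{(\log T)^{1+p/2}}{1+p/2}\ \inf_{x>0}\big(\varphi(x)+x\big).
\]
Apply Theorem \ref{limit} with $b=(\log(1/\eps))^{1+p/2}$. Here $V=0$, since $s(T)^2=O((\log T)^{1+p})$.
\end{proof}

In (ii) a single temperature for all levels would give the larger constant $\sqrt{2a/(1+p)}$. So the dependence of the temperature on the level is needed even for a fixed delay law.

\section{Conclusions and open problems}

The Fermi gas noticed in \cite{GNS} at $\varrho=1$ also governs the queue below the critical load, once its temperature is allowed to rise with the level. For service times of at most one slot and $\varrho\ge1/2$, its free energy gives the order of the mean workload for every delay law, up to the additive term $\lambda$. When $F\gg\lambda$, the free energy and the variance of the arrival counts together determine the heavy traffic limit.

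Three questions remain. First, when $F=O(\lambda)$, as for a fixed bounded delay law with $\eps\to0$, Theorem \ref{main} says only that $\E W=O(\lambda)$. By Remark \ref{necessary}, an estimate without this additive term needs a different formula, presumably one that keeps the particle numbers integer. Second, when $W/F\to1$ we have not determined the fluctuations or the second term of $\E W$. For Cauchy tails the analogy with branching random walks suggests a correction of order $\log\log(1/\eps)$. Third, we have made no attempt to optimize the constants, so the numerical accuracy of \eqref{F} at the loads of real airports has still to be tested.

\end{document}
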